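# Stability of Sparse Populations of Preferences under Pairwise Comparison Queries: A Worst-Case Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ideal point model, asking each user one comparison from a list of $T$ item pairs reveals only the mass of the population on either side of $T$ hyperplanes. Tatli, Chen and Vinayak (2024) showed that in dimension $d\ge2$ this need not determine the masses of the regions cut out by the hyperplanes, and gave a condition under which a sparse population is identifiable. We ask whether such identifiability survives small errors. The *stability constant* of a population is the largest ratio of its total variation distance from another population to the maximum difference between their halfspace masses. For every fixed $d$ and $k$, we determine the worst-case growth of this constant over query sets and identifiable populations occupying $k$ regions. It is bounded if $d=1$. It is $\Theta(T)$ if $d\ge2$ and $k=1$, or if $d=k=2$. In every other case it is $T^{\Theta(T)}$. Consequently, unregularized least squares recovers every identifiable planar population on two regions from polynomially many users. In contrast, for suitable query sets, $T^{\Omega(T)}$ users are needed to tell two equal groups in $\mathbb R^3$, or three in the plane, from a distant population, although both populations are identifiable.

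## 1 INTRODUCTION

The ideal point model (Coombs, 1950) places items and users in $\mathbb R^d$. A user who is shown two items chooses the nearer one, so the answer tells us on which side of their bisecting hyperplane the user lies. Tatli et al. (2024) proposed to learn a whole population from one such answer per user. The target is the mass in each region formed by the bisectors of the queried pairs.

In one dimension this problem is identifiable and can be solved by constrained least squares. In higher dimensions it is not identifiable in general. However, Theorem 5.1 of Tatli et al. shows that a population is identifiable when its occupied regions span a simplicial face of a certain polytope. We call the occupied regions *types*. A population polarized into two camps, for example, has two types.

That theorem concerns exact proportions, whereas a survey gives approximate ones. To conclude from a survey that a population consists of two camps, we need every population with nearly the same answers to be close to those two camps. One might hope that this is automatic for an identifiable population when the dimension and the number of types are both small.

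**Goal:** Determine the dimensions and numbers of types for which identifiability always implies stability with a constant polynomial in the number $T$ of queried pairs.

**Our contribution:** We answer this question for every fixed dimension $d$ and number of types $k$. The worst-case stability constant grows as follows.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $d=1$ | $O(1)$ | $O(1)$ | $O(k)$ |
| $d=2$ | $\Theta(T)$ | $\Theta(T)$ | $T^{\Theta(T)}$ |
| $d\ge3$ | $\Theta(T)$ | $T^{\Theta(T)}$ | $T^{\Theta(T)}$ |

The first row and column are elementary. The remaining entries rest on two results.

- For two types in the plane, we characterize identifiability by a condition on four regions and show that it implies stability. This gives a recovery guarantee that needs neither regularization nor knowledge of the sparsity.
- For two types in $\mathbb R^3$, and for three or more types in the plane, we construct query sets on which an identifiable population with equal masses is indistinguishable from a distant identifiable population using $T^{o(T)}$ users.

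## 2 PROBLEM SETUP

Let $\mathcal T$ be a set of $T$ pairs of items in $\mathbb R^d$. Every hyperplane bisects some pair, so we specify query sets by their hyperplanes. A *population* is a probability vector $\mathbf p$ on the open regions of this arrangement.

Let $\mathbf H$ be the binary matrix with one row for each of the $2T$ halfspaces and one column $\mathbf H_j$ for each region, recording containment. We call the entries of $\mathbf{Hp}$ the *shares* of $\mathbf p$. Users are drawn independently, and each answers one query without noise.

A population $\mathbf p^\star$ is *identifiable* if no other population has the same shares. Its *stability constant* is
$$\kappa(\mathbf p^\star)=\sup_{\mathbf p\ne\mathbf p^\star}\frac{\mathrm{TV}(\mathbf p,\mathbf p^\star)}{\|\mathbf{Hp}-\mathbf{Hp}^\star\|_\infty}.$$
As in the definition of identifiability, the competitor $\mathbf p$ is an arbitrary population. Let $\kappa(d,k,T)$ be the supremum of $\kappa(\mathbf p^\star)$ over all sets of at most $T$ pairs in $\mathbb R^d$ and all identifiable $\mathbf p^\star$ with exactly $k$ types.

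Suppose each pair is shown to $n_p$ users, giving empirical shares $\hat{\mathbf q}$. Let $\hat{\mathbf p}$ be any population minimizing $\|\mathbf{Hp}-\hat{\mathbf q}\|_2$. This is the estimator that Tatli et al. analyze in one dimension. Standard arguments give the following.

**Proposition 1.** *If $\mathbf p^\star$ is identifiable, then $\kappa(\mathbf p^\star)\le(T+1)^{(T+5)/2}$. Moreover, when users are drawn from $\mathbf p^\star$, with probability at least $1-\delta$,*
$$\mathrm{TV}(\hat{\mathbf p},\mathbf p^\star)\le\kappa(\mathbf p^\star)\sqrt{\frac{T\log(2T/\delta)}{2n_p}}.$$

All proofs are in the supplementary material.

## 3 RELATED WORKS

The closest work is Tatli et al. (2024). Their identifiability condition uses the characterization of unique convex decompositions by simplicial faces (Kueng and Tropp, 2021). They observe that known robust null space conditions for binary matrices cover only one type, and their higher-dimensional recovery bound contains a regularization bias. The connection between faces and nonnegative sparse recovery goes back to Donoho and Tanner (2005).

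Other positive results use richer families of measurements. Ge et al. (2026) study linear utilities with comparisons available in every direction, and identify the population from two comparisons per voter. Lim and Zhang (2026) prove Wasserstein stability and recovery bounds from expectations of ridge functions. Our question concerns a fixed finite query set.

Håstad (1994) and Alon and Vũ (1997) constructed threshold functions and binary matrices whose weights or inverses have size $n^{\Theta(n)}$. Deza et al. (2023) study related distances between faces of lattice polytopes. These constructions are not constrained to come from halfspaces in a fixed dimension. We must also control every region of the arrangement and locate the instability at a population with two or three types.

We borrow several techniques. Proposition 1 is an error bound of Hoffman (1952) type, proved by the subdeterminant argument of Cook et al. (1986). Lemma 2 uses the trace method of Chazelle and Lvov (2001) on the standard grid of points and lines. The idea of perturbing a matrix so that its cokernel becomes nearly cyclic, used in Lemma 3, comes from computer algebra (see Eberly et al., 2000). Encoding arithmetic by collinear points is in the spirit of von Staudt's constructions, although our variables are masses rather than coordinates.

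## 4 STABLE SETTINGS

We first record the elementary cases.

**Proposition 2.** *We have $\kappa(1,k,T)\le2k$. For $d\ge2$ and $T\ge3$, we have $\kappa(d,1,T)=T$.*

**Identifiability:** Suppose the types are $a$ and $b$. If two other regions $c,c'$ satisfy
$$\mathbf H_c+\mathbf H_{c'}=\mathbf H_a+\mathbf H_b,\tag{1}$$
then mass can move from $a,b$ to $c,c'$ without changing any share. This is the four-column dependence behind Proposition 3 of Tatli et al. In the plane it is the only obstruction, even to stability.

**Theorem 4.1.** *(Two types in the plane) For any $T$ pairs in $\mathbb R^2$, a population $\mathbf p^\star$ with two types $a,b$ is identifiable if and only if no two other regions satisfy (1). In that case $\kappa(\mathbf p^\star)\le28T$. Moreover, $\kappa(2,2,T)\ge T-4$ for $T\ge5$.*

**Recovery Guarantees:** By Proposition 1, every identifiable planar population with two types satisfies
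$$\mathrm{TV}(\hat{\mathbf p},\mathbf p^\star)\le28\,T^{3/2}\sqrt{\frac{\log(2T/\delta)}{2n_p}}$$
with probability at least $1-\delta$.

## 5 UNSTABLE SETTINGS

Adding one dimension or one type destroys the polynomial stability bound.

**Theorem 5.1.** *(Identifiability without stability) There is an absolute constant $c>0$ with the following property. Suppose $d\ge3$ and $k=2$, or $d\ge2$ and $k\ge3$. For every $T\ge T_0(k)$, there are a set of at most $T$ pairs in $\mathbb R^d$ and populations $\mathbf p^\star,\mathbf p'$ such that:*

1. *$\mathbf p^\star$ has $k$ types, each of mass $1/k$.*
2. *$\mathbf p_\gamma=(1-\gamma)\mathbf p^\star+\gamma\mathbf p'$ is identifiable for every $\gamma\in[0,1]$.*
3. *$\mathrm{TV}(\mathbf p',\mathbf p^\star)\ge2/k$.*
4. *The shares of $\mathbf p^\star$ and $\mathbf p'$ agree on all pairs but one. That pair has types of $\mathbf p^\star$ on both sides, and its shares differ by at most $T^{-cT}$.*

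Together with Proposition 1, this gives $\kappa(d,k,T)=T^{\Theta(T)}$ in these cases and completes the table.

**Corollary 5.2.** *Take the query set of Theorem 5.1 and $0<\varepsilon\le2/k$. Any test that distinguishes $\mathbf p^\star$ from every identifiable population at total variation distance $\varepsilon$, with error probabilities at most $1/3$, needs a budget of at least*
$$\frac{T^{2cT}}{3k^3\varepsilon^2}$$
*users, even if it chooses pairs from the query set adaptively. The same bound holds for any estimator that has error below $\varepsilon/2$ with probability at least $2/3$ at every identifiable population.*

**A planar gadget:** Both constructions start from a planar system of equations that is almost solvable. A *couple* consists of two nonvertical lines $\ell_i,\ell_i'$. All our measures are finitely supported and avoid the hyperplanes under discussion. Define
$$\Delta(\mu)_i=\mu(\text{below }\ell_i)-\mu(\text{below }\ell_i').$$
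The *top* and *bottom* regions are those above and below all the lines.

**Lemma 1.** *There is $c_1>0$ such that, for all large $M$, there are $m\le M$ couples and a probability measure $\mu_0$ on $(-1,1)^2$ with these properties.*

*(i) The lines are distinct and no three are concurrent. The closed intervals spanned by the slopes of the individual couples are disjoint.*

*(ii) One couple lies above the support of $\mu_0$ and contains a line above $[-2,2]^2$. Another lies below the support and contains a line below $[-2,2]^2$.*

*(iii) $\Delta(\mu_0)$ has exactly one nonzero entry, of absolute value at most $M^{-c_1M}$.*

*(iv) If $\mu\ge0$ is supported in the strip $|x|\le2$ and $\Delta(\mu)=\gamma\Delta(\mu_0)$ with $\gamma\ge0$, then $\mu$ and $\gamma\mu_0$ give the same mass to every region other than the top and bottom.*

**Counterweights:** A population with $k$ types has at most $2^k$ different shares. To imitate it, we add counterweights to $\mu_0$ so that all the lines $\ell_i$ have the same share. The difficulty is to do this without creating a second exact solution.

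In $\mathbb R^3$, the extra coordinate lets the couples cross a column of counterweights in any order we choose. In the plane, their slopes force the order. There we put a counterweight at each end of a couple, and use the lines that cut off two of the three types to make these counterweights equal.

## 6 CONCLUSIONS AND FUTURE WORK

Beyond one dimension and one type, identifiability implies polynomial stability for all query sets in exactly one case: two types in the plane. Any further polynomial stability bound needs an assumption besides sparsity and identifiability. It would be interesting to know whether querying all pairs among a set of items is such an assumption, and to find the constant in the exponent of $T^{\Theta(T)}$ for each fixed $d$ and $k$.

# Supplementary Materials

## A Limitations

Our lower bounds use specially constructed query sets, whose regions may be very small. They do not describe typical query sets. They also concern learners who must allow for populations with many types. If the competitor is promised to have at most $k$ types, the proof of Proposition 1 involves only minors of order at most $2k$ and gives a constant $O_k(T)$.

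## B Proofs

We represent a population by a measure with points in its occupied regions. In each construction, some queried hyperplanes, called *walls*, bound an open convex set $P$. A *plank* is the part of $P$ between two queried hyperplanes that do not cross in $P$. We repeatedly use the following observation:

> If a population has no mass outside $P$ or in a given plank, then the same holds for every population with the same shares.

Indeed, the walls confine the mass to $P$, and the mass of the plank is then a difference of two shares.

### B.1 Proof of Proposition 1

Let $\bar{\mathbf H}$ consist of one row of $\mathbf H$ for each pair, together with a row of ones. Put $z=\mathbf p-\mathbf p^\star$. Consider the cone of vectors $(z',w')\in\ker[\bar{\mathbf H},-\mathbf I]$ whose entries either vanish or have the sign of the corresponding entry of $(z,\bar{\mathbf H}z)$.

Its extreme rays are kernel vectors of minimal support. By Cramer's rule and Hadamard's inequality, each is generated by an integer vector with at most $T+2$ nonzero entries, all of absolute value at most $B=(T+1)^{(T+1)/2}$.

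No generator has $w'=0$. Otherwise $\mathbf p^\star+tz'$ would be another population with the same shares for small $t>0$. Hence $\|z'\|_1\le(T+1)B\|w'\|_1$ for each generator. These norms are additive on the cone, so
$$\|z\|_1\le(T+1)B\,\|\bar{\mathbf H}z\|_1\le T(T+1)B\,\|\mathbf Hz\|_\infty .$$
This proves the first claim.

For the second, $\mathbf H\hat{\mathbf p}$ is the projection of $\hat{\mathbf q}$ onto a convex set containing $\mathbf q^\star=\mathbf{Hp}^\star$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$\|\mathbf H\hat{\mathbf p}-\mathbf q^\star\|_2\le\|\hat{\mathbf q}-\mathbf q^\star\|_2\le\sqrt{2T}\sqrt{\frac{\log(2T/\delta)}{2n_p}}.$$
Every entry of $\mathbf H\hat{\mathbf p}-\mathbf q^\star$ occurs twice up to sign, so dividing by $\sqrt2$ bounds its maximum norm. ∎

### B.2 Proof of Proposition 2

Write $\eta=\|\mathbf{Hp}-\mathbf{Hp}^\star\|_\infty$, and recall that $\mathrm{TV}(\mathbf p,\mathbf p^\star)=\sum_j(p_j^\star-p_j)_+$. If $d=1$, the mass of each interval is a share or a difference of two shares. Thus the sum is at most $2k\eta$.

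If $k=1$, each hyperplane separates mass at most $\eta$ from the type, so the sum is at most $T\eta$. For equality, let the type be a convex $T$-gon, and let $\mathbf p$ put mass $1/T$ just outside the middle of each side. Taking products with $\mathbb R^{d-2}$ leaves $\mathbf H$ unchanged. ∎

### B.3 Proof of Theorem 4.1

We have seen that (1) prevents identifiability. Suppose it has no solution among the other regions. Let $\mu$ represent any population $\mathbf p$, and put $\eta=\|\mathbf{Hp}-\mathbf{Hp}^\star\|_\infty$.

Regard $a,b$ as points, and choose coordinates with $a$ directly below $b$. Let $\ell_1,\dots,\ell_r$ be the lines separating them, in nondecreasing order of slope. Let $E_j$ be the open halfplane below $\ell_j$. Any two of the masses $\mu(E_j)$ differ by at most $2\eta$. The other $T-r$ lines are the walls of an open convex set $P$ containing $a$ and $b$. Each wall has mass at most $\eta$ on its far side.

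Fix $1\le i<r$.

**Step 1.** *There are $j\le i<j'$ such that one of the wedges $E_j\setminus\overline{E_{j'}}$ and $E_{j'}\setminus\overline{E_j}$ misses $P$.*

Consider the points of $P$ above $\ell_1,\dots,\ell_i$ and below the other separating lines. Consider also the points of $P$ with the opposite pattern. If both sets were nonempty, they would be regions satisfying (1). Suppose the first is empty; the other case is the same with left and right exchanged.

By Helly's theorem, at most three sets among $P$ and these $r$ halfplanes already have empty intersection. They include an upper and a lower halfplane, since otherwise they would all contain $a$ or all contain $b$. If they include $P$, the claim follows.

Otherwise, look far to the right. Take the highest line bounding a selected upper halfplane and the lowest line bounding a selected lower halfplane. The former lies above the latter there, but its slope is no larger. The two lines are therefore parallel, and their wedge is empty.

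**Step 2.** *For these indices, $\mu(E_j\triangle E_{j'})\le6\eta$.*

By Helly's theorem again, the wedge that misses $P$ misses the intersection of at most two of the halfplanes defining $P$. Its mass is thus at most $2\eta$. The opposite wedge has mass at most $4\eta$, because $|\mu(E_j)-\mu(E_{j'})|\le2\eta$.

**Step 3.** *We have $\mu(E_i\triangle E_{i+1})\le28\eta$.*

Let $j\le l\le j'$. Some convex combination of the affine functions defining $\ell_j$ and $\ell_{j'}$ has the slope of $\ell_l$. Its lower halfplane $E$ satisfies
$$E_j\cap E_{j'}\subseteq E\subseteq E_j\cup E_{j'},$$
so $\mu(E\triangle E_j)\le6\eta$. The halfplanes $E$ and $E_l$ are nested, which gives
$$\mu(E\triangle E_l)=|\mu(E)-\mu(E_l)|\le8\eta.$$
Hence $\mu(E_l\triangle E_j)\le14\eta$. Apply this with $l=i$ and $l=i+1$.

**Conclusion.** A point of $P$ belonging to none of the sets $E_i\triangle E_{i+1}$ lies in the region of $a$ or $b$. The mass outside these two regions is therefore at most
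$$28(r-1)\eta+(T-r)\eta\le28(T-1)\eta.$$
Using the two shares of $\ell_1$, we obtain $\mathrm{TV}(\mathbf p,\mathbf p^\star)\le28(T-1)\eta+2\eta\le28T\eta$. In particular, $\mathbf p^\star$ is identifiable.

**Lower bound.** Put $n=\lfloor(T-3)/2\rfloor$ and take the walls $x=0$ and $x=1$. Join $(0,-i)$ to $(1,i)$ for $0\le i\le n$, and to $(1,i+1)$ for $0\le i<n$. Within the strip, put mass $1/2$ above all these lines and mass $1/2$ below them. Consecutive lines in slope order bound empty planks, so this population is identifiable.

Now put mass $1/(2n)$ just inside the strip near each of $(0,\frac12-i)$ and $(1,i-\frac12)$, for $1\le i\le n$. Each nonvertical line has $n$ or $n+1$ of these points below it. The two populations have distance $1$, and their shares differ by at most $1/(2n)$. Thus $\kappa\ge2n\ge T-4$. ∎

### B.4 Proof of Lemma 1

We need a point–line incidence matrix with a large determinant, and a way to convert a large determinant into a small residual.

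**Lemma 2.** *For large $L$ and $n=\lceil L^3/8\rceil$, there are $n$ points and $n$ lines in the plane whose incidence matrix $R$ satisfies $|\det R|\ge n^{n/7}$.*

*Proof.* Take the points $[L]\times[2L^2]$ and the lines $y=sx+t$ with $s\in[L]$ and $t\in[L^2]$. Let $A$ be their incidence matrix, with rows indexed by lines. Each line contains $L$ points, and each point lies on at most $L$ lines.

The $L^3$ eigenvalues of $AA^\top$ therefore have mean $L$ and mean square at most $2L^2$. By the Paley–Zygmund inequality, at least $n$ of them are at least $L/2$. By Cauchy–Binet, the squares of the $n\times n$ minors of $A$ sum to at least $(L/2)^n$. There are at most $2^{3L^3}\le2^{24n}$ such minors, and $L\ge n^{1/3}$. ∎

**Lemma 3.** *Let $n$ be large, and let $G$ be a nonsingular $n\times n$ integer matrix with entries of absolute value at most $n^n$. There are a diagonal matrix $\Lambda$ with diagonal entries in $[2n^4]$, an integer $Q\ge|\det G|\,n^{-16n}$, and $\xi\in\mathbb R^n$ such that*
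$$\det(G+\Lambda)\ne0,\qquad(G+\Lambda)\xi\in\mathbb Z^n,\qquad\mathbf 1^\top\xi\in1/Q+\mathbb Z.$$

*Proof.* If $f$ is a polynomial of degree $n$ and $s\ge0$ has distance at least $1$ from its roots, then factoring $f$ gives
$$|f(s)|\ge|f(0)|(1+s)^{-n}.\tag{2}$$
The distance condition excludes at most $2n$ integers.

Let $J=\mathrm{diag}(1,\dots,n)$. Let $V(s)$ be the matrix with rows $\mathbf 1^\top(G+sJ)^j$ for $0\le j<n$. Its determinant has degree $n(n-1)/2$ in $s$, with a nonzero Vandermonde leading coefficient. Choose $s\in[n^3]$ such that $\rho=|\det V(s)|\ne0$ and (2) applies to $\det(G+sJ)$.

Put $G_1=G+sJ$ and $U=n^4$. For large $n$,
$$\rho\le n!\,(2n^{n+1})^{n^2}\le e^U.$$

Let $F(t)=\det(G_1+tI)$. We claim that
$$\prod_{t=1}^U\gcd(F(t),\rho)\quad\text{divides}\quad(\rho\,U!)^n.\tag{3}$$
Fix a prime and extend its valuation $v$ to the splitting field of $F$. The roots $\omega_1,\dots,\omega_n$ are algebraic integers, so $v(t-\omega_j)\ge0$ for integer $t$. Let $t_j\in[U]$ maximize $v(t-\omega_j)$.

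For $t\in[U]\setminus\{t_j\}$ we have $v(t-\omega_j)\le v(t-t_j)$. The sum of the right side over these $t$ is at most $v(U!)$. Thus the values outside $\{t_1,\dots,t_n\}$ contribute at most $n\,v(U!)$ to the valuation of the product in (3). The others contribute at most $n\,v(\rho)$. This proves (3).

By (3) and Markov's inequality, at least half of all $t\in[U]$ satisfy $\gcd(F(t),\rho)\le(eU)^{2n}$. Choose one for which (2) applies to $F$, and set $\Lambda=sJ+tI$.

The group
$$\Gamma=\{\xi\in(\mathbb R/\mathbb Z)^n:(G_1+tI)\xi=0\}$$
has order $|F(t)|$. Let $\Gamma_0$ be the kernel of $\xi\mapsto\mathbf 1^\top\xi$ on $\Gamma$. Since $G_1^j\xi=(-t)^j\xi$ on $\Gamma$, the group $\Gamma_0$ lies in the kernel of $V(s)$ on the torus, which has order $\rho$. Hence $|\Gamma_0|$ divides $\gcd(F(t),\rho)$.

The image of $\Gamma$ is consequently a subgroup of $\mathbb R/\mathbb Z$ of order
$$Q\ge|\det G|\,(1+n^3)^{-n}(1+U)^{-n}(eU)^{-2n}\ge|\det G|\,n^{-16n}.$$
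This subgroup contains $1/Q$. ∎

**Step 1: an almost solvable system.** Put $K=\lceil\log n\rceil$ and apply Lemma 3 to $G=R^K$. For large $n$, we get $Q\ge n^{nK/8}$. Let $f^j\in[0,1)^n$ be the fractional part of $R^j\xi$. Then
$$Rf^j=f^{j+1}+g^j,\qquad f^K+\Lambda f^0=g,\qquad\mathbf 1^\top f^0=g'+1/Q.$$
Here $g'$ and the entries of $g^j$ are integers in $[0,n]$. The entries of $g$ are integers in $[0,3n^4]$.

Consider the following homogeneous system in $u\in\mathbb R$ and $x^0,\dots,x^K\in\mathbb R^n$:
$$Rx^j=x^{j+1}+g^ju\quad(0\le j<K),\qquad x^K+\Lambda x^0=gu,\qquad\mathbf 1^\top x^0=g'u.\tag{4}$$
Since $G+\Lambda$ is nonsingular, all but the last equation force $x^j=uf^j$. The last then forces $u=0$. Thus (4) has only the zero solution. However, the nonnegative assignment $u=1$, $x^j=f^j$ violates only its last equation, and only by $1/Q$.

**Step 2: balance equations.** For masses on a finite planar set $X$, a *balance equation* is specified by a line and a pivot on it outside $X$. It equates the total masses on the line on the two sides of the pivot. We use four kinds of modules.

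- A variable is a single point.
- A zero is a point with a balance equation whose other side is empty.
- An adder consists of three collinear points and the equation $s_1+s_2=s_3$.
- An $R$-module is the configuration of Lemma 2 with one output point on each line. The output lies beyond the other points and on no other line of the module. It balances the other points on its line.

A *wire* is a balance equation joining two points in different modules. It makes their masses equal.

Compute $0,u,\dots,nu$ once, and use $K$ of the $R$-modules. Each scalar equation in the first group of (4) then costs $O(1)$ further modules and wires. Each in the second group costs $O(\log n)$, by repeated doubling. The last costs $O(n)$. Every equation of (4) is imposed by a wire between the points computing its two sides.

Altogether there are $O(n\log n)$ points and balance equations. All auxiliary masses are nonnegative linear combinations of the variables of (4).

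Apply a separate generic projective map, close to the identity, to each module. This preserves incidences and order within modules. It ensures that:

- all points are distinct;
- no line of a module contains a point of another module;
- no wire contains a third point;
- all balance lines have distinct, finite, nonzero slopes.

Indeed, each failure is a proper algebraic condition on the maps. Finally, scale $X$ into $(-1,1)^2$.

The balance equations have only the zero solution. The assignment of Step 1 has total mass at least $1$. Normalizing it gives a probability measure $\mu_0$ that violates exactly one balance equation, by at most $1/Q$.

**Step 3: couples.** Choose two nonvertical directions not parallel to any balance line. The lines through $X$ in these directions intersect in a finite set $X'$. Choose a third such direction, not parallel to any difference of two points of $X'$. Then $X$ is exactly the set of points lying on a line of each of the three families.

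For each balance equation, rotate its line slightly in both directions about the pivot to obtain a couple. Only the points of $X$ on the original line change sides, and those on opposite sides of the pivot change in opposite directions. The corresponding entry of $\Delta$ is therefore the residual of the equation, up to sign. For small rotations, the slope intervals are disjoint and avoid the three chosen slopes and $0$.

Each of the three families cuts $[-2,2]^2$ into at most $|X|+1$ parallel strips. We bound the outer strips by lines beyond the square. Choose disjoint discs about the points of $X$ whose closures miss the rotated lines and whose radii are less than half the width of every strip.

Narrow each strip by $\epsilon$ on both sides, and make its two boundary lines a couple. As $\epsilon\to0$, the uncovered part of the square shrinks to $X$. For small $\epsilon$, the open strips thus cover the square outside the open discs, while their closures miss $X$.

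Choose $Y>4$ so that all lines constructed so far satisfy $|y|<Y-1$ on $|x|\le2$. Add two couples bounding the strips $1<y<Y$ and $-Y<y<-1$. Now tilt each strip slightly, keeping its two lines parallel, and translate all lines slightly to obtain (i). By compactness, sufficiently small changes preserve the covering. Property (ii) also holds.

To prove (iv), let $\Delta(\mu)=\gamma\Delta(\mu_0)$. Every strip bounded by a parallel couple has zero mass, so $\mu$ is carried by the discs and the top and bottom regions. A point of a disc outside these strips lies in the same region as its center, since each strip is wider than the radius.

The top and bottom regions contribute nothing to $\Delta$. Hence the disc masses of $\mu$, minus those of $\gamma\mu_0$, solve the balance equations. They vanish, proving (iv).

There are at most $Cn\log n$ couples. Choose the largest $L$ for which this is at most $M$. Then $\log Q=\Omega(n\log^2n)=\Omega(M\log M)$, proving (iii). ∎

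### B.5 Proof of Theorem 5.1 for two types

It suffices to treat $d=3$, since taking a product with $\mathbb R^{d-3}$ leaves $\mathbf H$ unchanged. Apply Lemma 1 with $M=\lfloor T/7\rfloor$. Number the couples so that $g_i=\mu_0(\text{below }\ell_i)$ is nonincreasing, and put $g_0=1$ and $g_{m+1}=0$.

**The planes.** Use coordinates $(x,y,z)$, with $y$ vertical. Four walls bound
$$P=\{0<z<1,\ |x|<1-z\}.$$
Lift each line $y=\sigma x+t$ of couple $i$ to the plane
$$y=\sigma x+(1-z)t+\frac{zi}{m+1}.$$
Surround the lift of $\ell_i$ by a *guard* plank, bounded by its vertical translates by $\pm\delta$. Choose $\delta<1/(4(m+1))$ and smaller than half the vertical distance from the support of $\mu_0$ to any gadget line.

For large $D$, add the plank
$$S_1=\{1-(D+1)z<y<D-(D+1)z\}$$
and its reflection $S_2$ in $y=0$. There are $4m+8\le T$ planes.

Points below both $S_1$ and $S_2$ have $y<(1-D)/2$, and points above both have $y>(D-1)/2$. The lifts and guards have bounded height on $P$. For large $D$, these two parts of $P$ are therefore single regions, which we call $a$ and $b$. The remaining parts of $P$ outside the two planks are
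$$W=\{|y|<1-(D+1)z\},\qquad W'=\{|y|<1-(D+1)(1-z)\}.$$
The set $W$ is below $S_1$ and above $S_2$. The reverse holds for $W'$.

For large $D$ we have two further facts.

*(A) Every point of $W$ off the planes has the same pattern of sides with respect to the lifts as some point of $[-2,2]^2$ has with respect to the gadget lines.*

Indeed, on $W$ we have $|x|,|y|<1$, and each lift has height $\sigma x+t+O(1/D)$. By (i), every planar point lies on at most two gadget lines, and every choice of sides for these lines occurs arbitrarily near it. Compactness gives (A).

*(B) A point of $W'$ outside the guards is below both lifts of couple $i$ if $y<i/(m+1)$, and above both otherwise.*

This holds because both lifts have height $i/(m+1)+O(1/D)$ on $W'$, while $\delta$ is fixed.

**The populations.** Let $\mathbf p^\star$ give mass $1/2$ to each of $a$ and $b$. To define $\mathbf p'$, put a copy of $\mu_0/2$ in $W$, with $z$ sufficiently close to $0$. For $0\le i\le m$, put mass $(g_i-g_{i+1})/2$ in $W'$ at
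$$x=0,\qquad y=\frac{i+1/2}{m+1},$$
with $z$ sufficiently close to $1$. All these points avoid the planks, and $\mathrm{TV}(\mathbf p',\mathbf p^\star)=1$.

Under $\mathbf p'$, the mass below the lift of $\ell_i$ is $g_i/2+(1-g_i)/2=1/2$. The mass below each boundary of a guard or of $S_1,S_2$ is also $1/2$. Below the lift of $\ell_i'$ it is $1/2-\Delta(\mu_0)_i/2$. Property (iii) now gives part 4 of the theorem.

**Identifiability.** Let $\mu$ have the shares of $\mathbf p_\gamma$. It lies in $P$ and avoids all planks. By (B), only its part in $W$ contributes to the difference between the two shares of a lifted couple.

Using (A), replace this part by a planar measure $\tilde\mu$ on $[-2,2]^2$ with the same patterns. Then $\Delta(\tilde\mu)=(\gamma/2)\Delta(\mu_0)$. By (ii), $\tilde\mu$ has no mass in the top or bottom region. By (iv), the masses of all its patterns are determined. Outside the planks, each pattern specifies one region of $W$, so all region masses in $W$ are determined.

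The share below $S_1$ now determines $\mu(a)$. The share below $S_2$ determines $\mu(W')$, and the total mass determines $\mu(b)$. Finally, by (B), the shares of the lifts determine the cumulative masses in $W'$, and hence the masses of its regions. Thus $\mu$ represents $\mathbf p_\gamma$. ∎

### B.6 Proof of Theorem 5.1 for three or more types

It suffices to treat $d=2$. Again apply Lemma 1 with $M=\lfloor T/7\rfloor$, and query all its lines.

**The sites.** By (i), we can choose $D\ge4$ so large that the couples meet $x=D$ in disjoint height intervals, in increasing order of slope, and meet $x=-D$ in disjoint intervals in the reverse order. Call the upper couple in (ii) *idle*. Number the other couples $1,\dots,N$ by increasing slope, where $N=m-1$.

Choose $u_i$ on $x=-D$ and $v_i$ on $x=D$, each just below couple $i$ and above all lower couples. Choose $E$ so that these points, and all gadget lines over $|x|\le D$, satisfy $|y|<E/10$. Three walls bound
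$$P=\{|x|<D,\ y<E\}.$$
On the upper wall, choose $z_1,\dots,z_N$ from right to left, with $z_1=(1,E)$ and $z_N=(-1,E)$. We call the $3N$ points $u_i,v_i,z_i$ *sites*.

**The planks.** Introduce the auxiliary points
$$z_0=(2,E),\quad z_{N+1}=(-2,E),\quad u_0=(-D,E/2),\quad v_{N+1}=(D,E/2).$$
Let $u_{N+1}$ and $v_0$ denote the point at infinity vertically downward. For $0\le i\le N$, shorten the boundary segments $u_iu_{i+1}$, $v_iv_{i+1}$ and $z_iz_{i+1}$ by a small $\delta$ at each finite end.

Join the ends of the shortened $u$-segment to those of the shortened $z$-segment by two noncrossing chords. They bound a plank $B_i$. Define $C_i$ in the same way from the $v$-segment and the $z$-segment. A chord with an end at infinity is vertical.

The *inner side* of $B_i$ is the side containing the upper left corner of $P$. The inner side of $C_i$ contains the upper right corner. The sites on these sides are
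$$B_i:\ \{u_j:j\le i\}\cup\{z_j:j>i\},\qquad C_i:\ \{z_j:j\le i\}\cup\{v_j:j>i\}.\tag{5}$$
The sites below couple $i$ are
$$\{u_j:j\ge i\}\cup\{v_j:j\le i\}.\tag{6}$$
For every $j$, exactly one of $u_j,v_j$ lies below the idle couple.

Let $a=(0,-E)$, and choose $b,c\in P$ close to the upper left and upper right corners, respectively.

**Claim.** *For small $\delta$, every point of $P$ off the lines and planks is of one of three kinds.*

1. *It is on the same side as some site of every line other than the walls.*
2. *It lies in the region of $b$ or the region of $c$.*
3. *It is on the outer side of every $B_i$ and $C_i$. In this case $|x|<2$.*

*Moreover, $a$ and the support of $\mu_0$ are of the third kind.*

*Proof.* Suppose a point is on the outer side of $B_{i-1}$ and the inner side of $B_i$. It lies below the chord starting $\delta$ above $u_i$ and ending near $z_{i-1}$. It also lies above the chord starting $\delta$ below $u_i$ and ending near $z_{i+1}$. These conditions define a triangle that shrinks to $u_i$ as $\delta\to0$.

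In the opposite case, the point lies between two chords that end $\delta$ to either side of $z_i$ and head toward $u_{i-1}$ and $u_{i+1}$. This triangle shrinks to $z_i$. The same argument applies to the planks $C_i$.

For every plank and every site, at least one boundary chord of the plank stays away from the site as $\delta\to0$. A nearby point outside the plank is therefore on the same side of it as the site. The gadget lines also avoid the sites. Hence a point whose side changes within either family of planks is of the first kind.

A point on the inner side of every $B_i$ has $y>E/2-\delta$, by $B_0$, and $x<-2+\delta$, by $B_N$. It lies above all gadget lines and on the outer side of all $C_i$, so it is in the region of $b$. The case of $c$ is symmetric.

The remaining points are on the outer side of every plank. The vertical chords of $B_N$ and $C_0$ give $|x|<1+\delta$.

Finally, every nonvertical chord line has height at least $2E/5>1$ over $|x|\le1$. This places $a$ and the support of $\mu_0$ in the third kind. ∎

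If $k>3$, add $k-3$ parallel lines cutting off the upper left corner beyond $b$. Choose them to meet $P$ only within the former region of $b$, and put a type in each of the $k-3$ new pieces. The total number of lines is $6m+k\le T$ for large $T$.

**The populations.** Let $\mathbf p^\star$ be uniform on $a,b,c$ and the additional types. Put
$$w_i=\mu_0(\text{above }\ell_i),\qquad w=\sum_{i=1}^Nw_i.$$
The lower couple in (ii) gives $w\ge1$. Move each site slightly into $P$ without crossing any other line. Writing $[s]$ for a unit mass at $s$, define
$$\nu=\mu_0+\sum_{i=1}^Nw_i\big([u_i]+[v_i]+[z_i]\big)-(1+w)[a]-w[b]-w[c],$$
$$\mathbf p'=\mathbf p^\star+\frac{\nu}{k(1+w)}.$$
This is a population with no mass in any $B_i$ or $C_i$. The positive part of $\nu$ avoids the types of $\mathbf p^\star$, so
$$\mathrm{TV}(\mathbf p',\mathbf p^\star)=\frac{1+3w}{k(1+w)}\ge\frac2k.$$

By (5), the signed measure $\nu$ has zero mass on the inner side of each plank. By (6),
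$$\nu(\text{below }\ell_i)=(1-w_i)+(w+w_i)-(1+w)=0.$$
Its mass below the idle couple is $1+w-(1+w)=0$. It changes no share of a wall or corner line. Finally, $\nu(\text{below }\ell_i')=-\Delta(\mu_0)_i$. Property (iii) gives part 4 of the theorem.

**Identifiability.** Let $\mu$ have the shares of $\mathbf p_\gamma$, and temporarily ignore the corner lines. The Claim applies to every point in the support of $\mu$. Points of the first two kinds contribute nothing to $\Delta$. The part of the third kind therefore has
$$\Delta=\frac{\gamma}{k(1+w)}\,\Delta(\mu_0).$$
By (iv), it agrees with $\mathbf p_\gamma$ on all regions of that kind, except possibly the one above all gadget lines and the region of $a$.

The difference $\mu-\mathbf p_\gamma$ is thus described by masses $\alpha_i,\beta_i,\zeta_i$ in the regions of $u_i,v_i,z_i$, and by four further masses $e_a,e_b,e_c,e_{\rm top}$. All its shares vanish.

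Comparing consecutive planks in (5) gives $\alpha_i=\beta_i=\zeta_i$. The idle couple and couple $i$ then give
$$e_a+\sum_j\zeta_j=0,\qquad e_a+\sum_j\zeta_j+\zeta_i=0.$$
Hence every $\zeta_i$ vanishes, and so does $e_a$. The planks $B_0$ and $C_0$ give $e_b=e_c=0$, and the total mass gives $e_{\rm top}=0$. The parallel corner lines determine how the mass near $b$ is divided. Thus $\mu$ represents $\mathbf p_\gamma$. ∎

### B.7 Proof of Corollary 5.2

Choose $\gamma\le k\varepsilon/2$ with $\mathrm{TV}(\mathbf p_\gamma,\mathbf p^\star)=\varepsilon$. Both populations are identifiable. Their answer distributions differ on only one pair, whose share $q$ under $\mathbf p^\star$ satisfies $q(1-q)\ge1/(2k)$. Each answer therefore contributes at most
$$\frac{(\gamma T^{-cT})^2}{q(1-q)}\le\frac12k^3\varepsilon^2T^{-2cT}$$
to the Kullback–Leibler divergence of the transcript under $\mathbf p_\gamma$ from that under $\mathbf p^\star$. By the chain rule, this remains true for adaptive queries.

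A test with both errors at most $1/3$ requires the transcript distributions to have total variation distance at least $1/3$. By Pinsker's inequality, their divergence is then at least $2/9$. The number of users is consequently at least $4T^{2cT}/(9k^3\varepsilon^2)$.

An estimator with the stated accuracy gives such a test, by choosing whichever of the two populations is closer to its output. ∎
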